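# Rate Allocation and Content Placement under Shortest-Path Routing: A Treewidth Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint optimization of rates and cache contents in a network with link capacities, for non-decreasing concave utilities that vanish at zero. We give a randomized polynomial-time algorithm that outputs an integral placement and violates no capacity. Its approximation ratio is 16 on trees, and $O(w^3)$ on networks of treewidth $w$ whose routes are unique shortest paths. On planar networks with such routes, every constant ratio is NP-hard. Hence, unless NP $\subseteq$ BPP, a minor-closed class of topologies admits a constant ratio under this routing exactly when its treewidth is bounded. For arbitrary routes, the same dichotomy holds with treewidth replaced by the length of the longest chain of triangles occurring as a minor.

## I. Introduction

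Kelly et al. [2] cast congestion control as the maximization of a sum of concave utilities subject to linear link constraints. Kamran, Moharrer, Ioannidis, and Yeh [1] extended this program to networks whose nodes store content. A request then stops at the first node holding its item, so the load $\rho_e$ of a link depends on both the rates $\boldsymbol\lambda$ and the placement $\boldsymbol Y$:

$$\max_{\boldsymbol\lambda,\boldsymbol Y}\ \sum_n U_n(\lambda_n)\quad\text{s.t.}\quad \rho_e(\boldsymbol\lambda,\boldsymbol Y)\le C_e\ \ \forall e,\qquad \boldsymbol 0\le\boldsymbol\lambda\le\bar{\boldsymbol\lambda},\qquad \boldsymbol Y\in\mathcal Y. \tag{1}$$

This problem, UtilityMax, is not convex, and neither main guarantee in [1] is an approximation ratio for a given instance. One holds in the limit where demands and link capacities are scaled to infinity. The other compares against a network with reduced, possibly negative, capacities. Better guarantees, rounding to deterministic placements, and lower bounds were left open.

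We determine on which minor-closed families of topologies (1) can be approximated within a constant factor. For non-decreasing concave utilities with $U_n(0)=0$, our contributions are as follows.

1. We give one algorithm for all networks. It outputs an integral placement, respects all capacities, and is compared with the best probabilistic placement. Its ratio is **16 on every tree** and **$O(w^3)$ on treewidth $w$ with unique shortest-path routes**. These bounds do not depend on network size, route lengths, catalog size, or overload.
2. For arbitrary routes, its ratio is $O(\log k/\log\log k)$, where $k$ is the length of the longest chain of triangles that is a minor of the network. On every graph, this matches the worst-case gap of our relaxation up to a constant factor.
3. We prove that every constant ratio is NP-hard on planar networks with unique shortest-path routes, and on chains of triangles with arbitrary routes. This yields a dichotomy for each of the two routing regimes.

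The main difficulty is that one caching decision switches on many flows at once, and these may saturate many links. Even on a tree, a given flow can then be nearly certain to meet a heavily overloaded link. We show that there is nevertheless a priority order in which *every* flow is rarely obstructed by its predecessors. We then extend this to bounded treewidth through a structure theorem for shortest paths.

Section II discusses prior work and Section III fixes the model. The algorithm is in Section IV, the lower bounds are in Section V, and Section VI concludes.

## II. Related Work

**Network cache optimization.** With fixed rates and link loads in the objective, placement is a submodular maximization problem with a $(1-1/e)$-approximation [3]–[5]. These results do not cover hard link constraints.

**Caching with link capacities.** The closest work is [1], whose model we use. Li et al. [6] give a primal-dual heuristic for caching and routing with link capacities, and leave an end-to-end guarantee open. Liu et al. [7] give approximation guarantees for a throughput problem in which routes are also chosen. The VIP framework [8] controls rates, forwarding, and caching dynamically through virtual queues. To our knowledge, no constant ratio was known for (1), even on trees.

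**Contention resolution.** Our analysis follows the sample-then-discard pattern of Chekuri, Vondrák, and Zenklusen [9]. Rounding results for flows on trees [9]–[11] decide on each path separately, whereas our paths come in correlated bundles. Building an order by repeatedly removing a lightly contended element is familiar from the fractional local ratio method [12].

**Tree covers.** Graphs of bounded treewidth have distance-preserving tree covers of logarithmic size [13], and approximate covers of constant size [14]. We need exact paths and constant overlap, but allow a path to change trees. Our hierarchy of blocks is inspired by factorization theorems for trees [15] and by guidance systems [16].

**Lower bounds.** Our reduction uses Label Cover [18] in the multi-prover manner of Feige [17]. Our gap example is of the kind known for congestion minimization [21].

## III. System Model

### A. Network Model

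**Caches and requests.** The network is a symmetric directed graph $G(\mathcal V,\mathcal E)$ with link capacities $C_e>0$. Edges, trees, treewidth, and minors refer to the underlying simple undirected graph. Each item $i$ of a catalog $\mathcal I$ is stored permanently at its designated servers $S_i$. Node $v$ can store $c_v\le|\mathcal I|$ further items.

A request $n=(i,p)\in\mathcal N$ consists of an item and a *route* $p$. The route is a simple path whose last node, and no other, is in $S_i$. The request has a demand $\bar\lambda_n>0$. Its response travels back along $p$ from the first node storing $i$.

**Placements and loads.** Node $v$ stores item $i$ with probability $y_{vi}$, independently of other nodes. The set of placements is

$$\mathcal Y=\Big\{\boldsymbol Y\in[0,1]^{\mathcal V\times\mathcal I}:\ y_{vi}=1\text{ for }v\in S_i,\ \ \sum_{i:v\notin S_i}y_{vi}\le c_v\ \ \forall v\Big\}.$$

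For a link $e$ on the reverse of $p$, let $p(e)$ be the set of nodes that $p$ visits before it crosses the edge of $e$. Then

$$\rho_e(\boldsymbol\lambda,\boldsymbol Y)=\sum_{n=(i,p):\ e\text{ on the reverse of }p}\lambda_n\prod_{v\in p(e)}(1-y_{vi}).$$

### B. Problem Formulation

Write $U(\boldsymbol\lambda)=\sum_nU_n(\lambda_n)$, and let OPT be the optimum of (1). An algorithm has *ratio* $\gamma$ if its output is always feasible and has expected utility at least $\mathrm{OPT}/\gamma$.

**Assumption 1.** Each $U_n$ is concave, non-decreasing, and computable in polynomial time, and $U_n(0)=0$.

This covers weighted throughput and $\alpha$-fairness with $\alpha<1$. After subtracting $U_n(0)$, it also covers the utility $\log(\lambda+0.1)$ used in [1]. For utilities that are infinite at zero, such as $\log\lambda$, we obtain only Corollary 1.

**Definition 1.** The routes are *consistent* if the intersection of any two, as undirected graphs, is a path or is empty.

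Throughout, *unique shortest paths* refers to positive symmetric edge lengths. Such routes are consistent.

**Definition 2.** The *necklace* $N_k$ has nodes $s_0,\dots,s_k,s'_1,\dots,s'_k$ and consists of the $k$ triangles $s_{j-1}s'_js_j$, called *beads*. We call $s_{j-1}s_j$ the *direct edge* of bead $j$. The *necklace number* $k(G)$ is the largest $k$ such that $N_k$ is a minor of $G$.

**Definition 3.** A *$(t,s)$-cover* of the routes is a family of subtrees of $G$ with two properties. Every edge lies in at most $t$ of the trees. Every route can be cut into at most $s$ subpaths, each contained in one of the trees.

We write $\psi(x)=\log(x+16)/\log\log(x+16)$.

## IV. Cache and Rate Allocation

### A. An LP Rounding Algorithm for UtilityMax

**Algorithm description.** Let $\epsilon=1/200$ and $r_n=\min\{\bar\lambda_n,\min_eC_e/|\mathcal N|\}$. Let $\Gamma_n$ consist of the rates $\bar\lambda_n(1-\epsilon)^l$, $l=0,1,\dots$, that are at least $\epsilon(1-\epsilon)r_n$. There are polynomially many.

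An *option* $a=(n,v,h)$ serves request $n=(i,p)$ from node $v\in p$ at rate $h\in\Gamma_n$. Write $h_a=h$ and $U_a=U_n(h)$, and let $P_a$ be the set of links leading from $v$ back to the start of $p$. Let $\mathcal A_n$ be the options of request $n$, and let $\mathcal A_{vi}$ be the options that serve item $i$ from $v$. We maximize $\sum_aU_az_a$ over $\boldsymbol z\ge\boldsymbol 0$ and $\boldsymbol Y\in\mathcal Y$, subject to the following for all $n,e,v,i$:

$$\sum_{a\in\mathcal A_n}z_a\le1,\qquad\qquad \sum_{a:\,e\in P_a}h_az_a\le C_e, \tag{2}$$

$$\sum_{a\in\mathcal A_n\cap\mathcal A_{vi}}z_a\le y_{vi},\qquad \sum_{a\in\mathcal A_{vi}:\,e\in P_a}h_az_a\le C_e\,y_{vi}. \tag{3}$$

Denote the optimal value by LP. Constraints (3), as in capacitated facility location, require the traffic of each stored copy to be feasible on its own.

> **Algorithm 1.**
> 1. Solve the linear program to obtain $(\boldsymbol z,\boldsymbol Y)$.
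> 2. Fill each of the $c_v$ slots of each node $v$ independently. An item $i$ with $v\notin S_i$ is chosen with probability $y_{vi}/c_v$, and otherwise the slot stays empty.
> 3. For the resulting integral placement, optimize the rates to within a factor $0.99$.

Step 3 is the classical problem of [2]. It can be solved by linear programming over the grids $\Gamma_n$, with the same loss as in Lemma 1 below.

**Guarantees.** The algorithm does not need to know the cover in the following theorem.

**Theorem 1.** *Suppose that Assumption 1 holds and the routes have a $(t,s)$-cover. Let $m$ be the least integer with $m!\ge16s$. Then Algorithm 1 has ratio $\gamma=5tm=O(t\,\psi(s))$. If $s=1$, it has ratio $\gamma=16t$. In both cases $\mathrm{LP}\le\gamma\,\mathrm{OPT}$.*

The proof uses two lemmas.

**Lemma 1.** $\mathrm{LP}\ge0.99\,\mathrm{OPT}$.

*Proof.* See Appendix A.

For the second lemma, consider a finite set of links with positive capacities, arranged in a rooted forest, so that each link has at most one *parent link*. A *chain* is a link together with zero or more of its successive ancestors. Let each element $a$ of a finite set $\mathcal A$ have a set $P_a$ of links. For $\phi\in\mathbb R_+^{\mathcal A}$, put $\phi(e)=\sum_{a:e\in P_a}\phi_a$, and call $\phi$ *feasible* if $\phi(e)\le C_e$ for all $e$.

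**Lemma 2.** *Suppose that every $P_a$ is a disjoint union of at most $\sigma$ chains. Let $\phi^1,\dots,\phi^J$ be independent random feasible vectors whose sum $\Phi$ has a feasible mean. For integers $m,d\ge1$, put*

$$K=m(d+1)-1,\qquad \delta=2\sigma\,(2/d)^m/m!.$$

*Then there is a non-random total order $\preceq$ on $\mathcal A$ such that every $a$ with $\mathbb E\Phi_a>0$ satisfies*

$$\mathrm P\Big[\exists e\in P_a:\ \sum_{a'\preceq a:\ e\in P_{a'}}\Phi_{a'}\ge KC_e\Big]\le\delta .$$

*Proof.* See Appendix B.

*Proof of Theorem 1.* For each tree of the cover, make a separate copy of each of its links, with the original capacity, and root the tree. The parent of a copy is the copy of the next edge towards the root that has the same orientation (towards or away from the root). A directed path in the tree consists of at most two chains. So each $P_a$ becomes a disjoint union of at most $\sigma=2s$ chains, containing one copy of each of its links.

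Treat each permanently stored item as an extra slot with deterministic content. If slot $j$ of node $v$ holds item $i$, put $q^j_a=z_a/y_{vi}$ for $a\in\mathcal A_{vi}$. In all other cases put $q_a^j=0$. Then $\sum_j\mathbb Eq^j_a=z_a$.

The vectors $\phi^j_a=h_aq^j_a$ are independent across slots. They are feasible by (3), and the mean of their sum is feasible by (2). Take the order $\preceq$ of Lemma 2. For $a\in\mathcal A_n$, *accept* the pair $(j,a)$ if

$$\sum_{j'\ne j}\ \sum_{a'\preceq a:\ e\in P_{a'}}\phi^{j'}_{a'}<KC_e\ \text{ for every copy }e\in P_a,\qquad\text{and}\qquad\sum_{j'\ne j}\ \sum_{a'\in\mathcal A_n}q^{j'}_{a'}<K.$$

This event is independent of slot $j$. If $z_a>0$, the first condition fails with probability at most $\delta$. By (2) and (3), the second concerns a sum of independent $[0,1]$-valued variables with total mean, and hence variance, at most 1. By Chebyshev's inequality it fails with probability at most $(K-1)^{-2}$.

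Fix a copy $e$. Among the accepted pairs that use it, take $(j,a)$ with $a$ last in the order. The accepted pairs of the other slots contribute less than $KC_e$ to $e$, and slot $j$ contributes at most $C_e$. The accepted flow on an original link $e$ is therefore at most $DC_e$, where $D=t(K+1)$. In the same way, the accepted values $q^j_a$ of any one request sum to at most $K+1\le D$. Define

$$\lambda_n=\frac1D\sum_{(j,a)\text{ accepted},\ a\in\mathcal A_n}q^j_a\,h_a\ \le\ \bar\lambda_n .$$

If $q_a^j>0$, the node of option $a$ stores the item, so the actual response uses only links of $P_a$. Hence $\boldsymbol\lambda$ is feasible for the sampled placement. Concavity and $U_n(0)=0$ give $U_n(\lambda_n)\ge D^{-1}\sum q^j_aU_a$, summed over the same pairs. Therefore

$$\mathbb E\,U(\boldsymbol\lambda)\ \ge\ \frac{1-\delta-(K-1)^{-2}}{t(K+1)}\ \mathrm{LP}.$$

Lemma 1 and Step 3 together lose a further factor $0.99^2$.

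For $s=1$, use Lemma 2 with $m=d=3$. Then $K=11$ and $\delta=16/81$, and the ratio is below $15.5\,t$. In general, use $d=2$ and the stated $m\ge4$. Then $K=3m-1\ge11$ and $\delta\le1/4$, and the ratio is below $5tm$. The bound on LP follows since $U(\boldsymbol\lambda)\le\mathrm{OPT}$. ∎

For example, suppose there are $t$ servers and the routes towards each form a tree. Then the ratio is $16t$ on any graph.

### B. Guarantees in Terms of Topology

**Theorem 2.** *Under Assumption 1, Algorithm 1 has ratio*

- *(a) 16, if $G$ is a tree;*
- *(b) $O(w^3)$, if $G$ has treewidth $w\ge1$ and the routes are consistent;*
- *(c) $O(\psi(k(G)))$, for every $G$ and arbitrary routes.*

Parts (b) and (c) rest on two structural lemmas.

**Lemma 3.** *Consistent routes in a graph of treewidth $W-1$ have a $\big(W^2+1,\ 2(W+1)^{2W+4}\big)$-cover.*

*Proof.* See Appendix C.

**Lemma 4.** *Arbitrary routes in a graph of necklace number $k$ have a $\big(1,\ 64k(k+1)^2+1\big)$-cover.*

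*Proof.* See Appendix D.

*Proof of Theorem 2.* Apply Theorem 1. For (a), the tree itself is a $(1,1)$-cover. For (b), Lemma 3 gives $t=O(w^2)$ and $\psi(s)=O(w)$. For (c), Lemma 4 gives $t=1$ and $\psi(s)=O(\psi(k))$. ∎

The same bounds apply to the gain over a baseline, for utilities that need not be finite at zero.

**Corollary 1.** *Let $\boldsymbol\lambda^0\le\bar{\boldsymbol\lambda}$ use at most half of each link's capacity when the caches are empty. Let the $U_n$ be concave, non-decreasing, computable in polynomial time, and finite at $\lambda^0_n$. With $\gamma$ as in Theorem 1, a randomized polynomial-time algorithm finds a feasible solution with an integral placement and*

$$\mathbb E\,U(\boldsymbol\lambda)-U(\boldsymbol\lambda^0)\ge\frac{\mathrm{OPT}-U(\boldsymbol\lambda^0)}{2\gamma}.$$

*Proof.* Run Algorithm 1 with capacities $C_e/2$, demands $\bar{\boldsymbol\lambda}-\boldsymbol\lambda^0$ (dropping zero demands), and utilities $U_n(\lambda_n^0+\cdot)-U_n(\lambda^0_n)$. Add $\boldsymbol\lambda^0$ to the output. If $\boldsymbol\lambda^*$ is optimal for (1), then $(\boldsymbol\lambda^*-\boldsymbol\lambda^0)^+/2$ is feasible for the modified instance. By concavity, its value is at least $(\mathrm{OPT}-U(\boldsymbol\lambda^0))/2$. ∎

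## V. Lower Bounds

**Theorem 3.** *For every constant $\gamma$, it is NP-hard to approximate OPT within a factor $\gamma$, even with $U_n(\lambda)=\lambda$, unit demands, and $c_v\le1$,*

- *(a) on planar networks whose routes are unique shortest paths;*
- *(b) on necklaces with arbitrary routes.*

*Proof.* See Appendix E.

**Corollary 2.** *Let $\mathcal G$ be a minor-closed class of graphs, and suppose NP $\not\subseteq$ BPP. Under Assumption 1, UtilityMax on $\mathcal G$ has a randomized polynomial-time algorithm with constant ratio*

- *(a) for unique shortest-path routes (or for consistent routes) if and only if $\mathcal G$ has bounded treewidth;*
- *(b) for arbitrary routes if and only if $\mathcal G$ has bounded necklace number.*

*Proof.* Sufficiency is Theorem 2. A minor-closed class of unbounded treewidth contains all planar graphs [19], and one of unbounded necklace number contains all necklaces. An algorithm of ratio $\gamma$ attains $\mathrm{OPT}/(2\gamma)$ with probability at least $1/(2\gamma)$. On such a class, Theorem 3 would then give NP $\subseteq$ BPP. ∎

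For our relaxation, the bound of Theorem 2(c) is tight on each individual graph.

**Proposition 1.** *For every graph $G$, the supremum of $\mathrm{LP}/\mathrm{OPT}$ over instances on $G$ that satisfy Assumption 1, with arbitrary routes, is $\Theta(\psi(k(G)))$. The implied constants are absolute.*

*Proof.* The upper bound follows from Theorem 1 and Lemma 4. For the lower bound, Lemma 1 lets us assume $k=k(G)\ge2$. Let $q$ be the largest integer with $\binom{q^2}{q}\le k-1$, so that $q=\Omega(\psi(k))$.

Take $q^2$ items, each with one request of unit demand and utility $\lambda$. Index the first $\binom{q^2}{q}$ beads by the $q$-subsets of items, and give their direct edges capacity 1. A request uses the direct edge exactly at the subsets that contain its item. The direct edge of the next bead has capacity $1/2$, with a cache of size $q$ at its near end and the server at its far end. There are no other caches, and all other capacities are $q^2$. To realize this in $G$, choose one edge of $G$ for each edge of the minor and route through the connected branch sets.

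Storing each item with $y=1/q$, and serving it from the cache at rate 1 with $z=1/q$, shows that $\mathrm{LP}\ge q$.

In a solution of (1), fewer than $2q$ items have $y>1/2$. Two $q$-subsets cover them, so their total rate is at most 2. The remaining items send at least half of their rate over the server link, so their total rate is at most 1. Thus $\mathrm{OPT}\le3$. ∎

## VI. Conclusion

For concave utilities vanishing at zero, and assuming NP $\not\subseteq$ BPP, a single LP rounding algorithm attains a constant ratio on every minor-closed class where one is attainable, in both routing regimes. The best constant on trees and the true dependence on treewidth remain open, as does routing with asymmetric link lengths. Step 2 of the algorithm is local and Step 3 is classical congestion control, so a fast distributed solver for (2)–(3) would turn it into a protocol.

## Appendix A: Proof of Lemma 1

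Let $(\boldsymbol\lambda^*,\boldsymbol Y)$ be optimal. The rates $\boldsymbol r=(r_n)$ are feasible for any placement, so $(1-\epsilon)\boldsymbol\lambda^*+\epsilon\boldsymbol r$ is feasible for $\boldsymbol Y$. Round each coordinate down to $\Gamma_n$. This gives feasible rates $\lambda_n\in\Gamma_n$ with $\lambda_n\ge(1-\epsilon)^2\lambda_n^*$. By concavity, $U(\boldsymbol\lambda)\ge0.99\,\mathrm{OPT}$.

For $n=(i,p)$ and $v\in p$, put

$$z_{(n,v,\lambda_n)}=y_{vi}\prod_{u\text{ before }v\text{ on }p}(1-y_{ui}),$$

and set all other variables to zero. This is the probability that $v$ is the first hit. These probabilities sum to 1 for each request, so the objective equals $U(\boldsymbol\lambda)$.

The link sum in (2) equals $\rho_e(\boldsymbol\lambda,\boldsymbol Y)$, and the first constraint in (3) is immediate. If $a\in\mathcal A_{vi}$ and $e\in P_a$, then $z_a\le y_{vi}\prod_{u\in p(e)}(1-y_{ui})$. So the link sum in (3) is at most $y_{vi}\,\rho_e(\boldsymbol\lambda,\boldsymbol Y)\le y_{vi}C_e$. ∎

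## Appendix B: Proof of Lemma 2

Let $\nu=\mathbb E\Phi$. Coordinates with $\nu_a=0$ vanish almost surely and can be ignored. It suffices to prove

$$\sum_a\nu_a\,\mathrm P\big[\exists e\in P_a:\ \Phi(e)\ge KC_e\big]\ \le\ \delta\sum_a\nu_a. \tag{4}$$

Indeed, (4) gives an element $a$ for which this probability is at most $\delta$. Place it last, delete its coordinate, and repeat. The hypotheses survive the deletion.

**Step 1: regions.** Replace each $a$ by its chains, each inheriting the flows $\phi^j_a$ and the *mass* $\nu_a$. Loads are unchanged, and the total mass is at most $\sigma\sum_a\nu_a$.

Process the links with children before parents, and mark each one *open* or *closed* as follows.

- Let $R_e$ be the union of $\{e\}$ and the sets $R_{e'}$ of the open children $e'$ of $e$.
- Let $A_e$ be the mass of the chains whose highest link is in $R_e$.
- Let $B_e$ be the mass of the chains containing both $e$ and its parent, with $B_e=0$ at a root.
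- Mark $e$ closed if $A_e\ge B_e$, and open otherwise.

The sets $R_e$ of the closed links partition the links into *regions*. Cut every chain into *pieces*, one for each region it meets. This adds mass $\sum_{e\text{ closed}}B_e\le\sum_{e\text{ closed}}A_e$, and the last sum is the mass before cutting. So the pieces have total mass $M\le2\sigma\sum_a\nu_a$.

For any link $e$, a chain that meets $R_e$ either contains $e$ or has its highest link in $R_{e'}$ for an open child $e'$. A chain contains at most one child of $e$. Hence

$$\text{mass of the pieces meeting }R_e\ \le\ \nu(e)+\sum_{e'\text{ open child}}B_{e'}\ \le\ 2\nu(e)\ \le\ 2C_e .$$

Given a set $O$ of links, let $O'$ consist of the links of $O$ that have no proper ancestor in $O$ within their own region. Then $O\subseteq\bigcup_{e\in O'}R_e$. We obtain:

> $(\ast)$ The pieces meeting $O$ have mass at most $2\sum_{e\in O'}C_e$, and no piece contains two links of $O'$.

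**Step 2: random arrivals.** Give each $\phi^j$ an independent uniform arrival time $\tau_j\in[0,1]$. Put $K_r=r(d+1)-1$ and

$$O_r(u)=\Big\{e:\ \sum_{j:\tau_j<u}\phi^j(e)\ge K_rC_e\Big\}.$$

Let $M_r(u)$ be the expected mass of the pieces that meet $O_r(u)$. Since $K_0=-1$, we have $M_0(u)=M$. Let

$$\Psi_r(u)=\sum_{j:\tau_j<u}\ \ \sum_{\text{pieces }\pi\text{ meeting }O_r(\tau_j)}\phi^j_\pi .$$

Consider a link $e\in O_{r+1}(u)$. The vectors that arrive while $e$ is not yet in $O_r$ put a load of at most $(K_r+1)C_e$ on it, because each vector is feasible. So at least $(K_{r+1}-K_r-1)C_e=dC_e$ of the load on $e$ is counted in $\Psi_r(u)$. Applying $(\ast)$ to $O_{r+1}(u)$ gives

$$M_{r+1}(u)\le\frac2d\,\mathbb E\Psi_r(u).$$

Conditional on $\tau_j=u'$, the set $O_r(u')$ is independent of $\phi^j$. A given piece meets it with probability no larger than the unconditional one, since omitting a vector only lowers loads. Summing over $j$ yields $\mathbb E\Psi_r(u)\le\int_0^uM_r(u')\,du'$.

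By induction, $M_m(1)\le M(2/d)^m/m!$. Since $K_m=K$, the left side of (4) is at most $M_m(1)$. ∎

## Appendix C: Proof of Lemma 3

Here we call the nodes of $G$ *vertices*, and *node* refers to a rooted tree decomposition with bags $B_\tau$ of size at most $W$. Assign each edge to one node whose bag contains both its ends. Let $E_\tau$ be the set of edges assigned to $\tau$ or its descendants. We use three standard facts:

- The bags containing a given vertex form a subtree.
- A path that meets two bags meets every bag between them.
- A vertex incident to edges both inside and outside $E_\tau$ lies in $B_\tau$.

Let $\mathcal P$ be the set of all undirected subpaths of routes, including single vertices. Two members of $\mathcal P$ intersect in a path or not at all. Hence a member is determined by its ends, and the members with an end at a vertex $b$ together form a tree $T_b$.

**Step 1: shortcuts.** A *shortcut* of $\tau$ is a member of $\mathcal P$ with two distinct ends in $B_\tau$ and all its edges in $E_\tau$. There are at most $\binom W2$ of them. Let $H_\tau$ be the set of their edges.

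If $\alpha$ is $\tau$ or an ancestor of $\tau$, the *interval* $[\tau,\alpha]$ is the set of nodes on the path between them. An interval $I$ *carries* a path if all edges of the path lie in $\bigcup_{\mu\in I}H_\mu$.

**(F1)** *If $S$ is a shortcut of an ancestor of $\tau$, the edges of $S$ in $E_\tau$ form a union of shortcuts of $\tau$.*

Indeed, take a maximal subpath of $S$ in $E_\tau$. Each of its ends lies in a bag at or below $\tau$, and also in a bag outside that subtree. So both ends lie in $B_\tau$.

**(F2)** *If $Q\in\mathcal P$ has all its edges in $E_\alpha$, one end in $B_\tau$, and the other end in $B_\alpha$, then $[\tau,\alpha]$ carries $Q$.*

An edge of $Q$ assigned to a node of the interval is itself a shortcut of that node. Any other edge of $Q$ lies in $E_{\mu'}$ for some $\mu'$ that is outside the interval and whose parent $\mu$ is inside it. As in (F1), the maximal subpath of $Q$ in $E_{\mu'}$ containing that edge has both ends in $B_\mu$. It is therefore a shortcut of $\mu$.

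For an edge $e$ on some route, let $\mathrm{top}(e)$ be the highest node $\mu$ with $e\in H_\mu$. Fix a linear order on $\mathcal P$. The *owner* of $e$ is the first shortcut of $\mathrm{top}(e)$ that contains $e$. A *thread* is a maximal subpath of a shortcut consisting of edges that it owns. Threads are edge-disjoint.

**(F3)** *For any node $\tau$, each $Q\in\mathcal P$ can be cut into at most $W^2$ subpaths, each of which lies in a thread or has no edge in $H_\tau$.*

Cut $Q$ at the ends of its intersection with each shortcut of $\tau$. This makes at most $W(W-1)$ cuts. All edges of a resulting subpath lie in the same shortcuts of $\tau$. If there is at least one such shortcut, then by (F1) they also lie in the same shortcuts of every ancestor of $\tau$. They therefore have the same top and the same owner.

**Step 2: blocks and the cover.** Let $\mathrm{rk}(\tau,\alpha)\le W$ be the maximum number of vertex-disjoint members of $\mathcal P$ that each meet both $B_\tau$ and $B_\alpha$.

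For $r=0,\dots,W+1$, we partition the nodes into subtrees called *$r$-blocks*. The highest node of a block is its *head*. There is a single 0-block. Each $r$-block is divided into $(r+1)$-blocks from the top down, and its head starts the first of these. Consider any other node $\tau$ of the $r$-block, and let $\alpha$ be the head of the $(r+1)$-block of its parent. Then $\tau$ joins that block if $\mathrm{rk}(\tau,\alpha)\ge r+1$, and otherwise starts a new one. All $(W+1)$-blocks are single nodes.

The cover consists of two kinds of trees:

- all threads;
- for each $1\le r\le W$, each $r$-block $\beta$ with head $\alpha$, and each $b\in B_\alpha$, the components of the forest $\{e\in T_b:\mathrm{top}(e)\in\beta\}$.

Each edge lies in at most $1+W^2$ of these trees. Call a path a *segment* if it lies in one of them.

**Step 3: counting segments.** Define

$$f_{W+1}=W^2,\qquad f_r=W^3+(W+1)^2f_{r+1}.$$

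We claim that if $Q\in\mathcal P$ is carried by an interval $I$ inside an $r$-block $\beta$, then $Q$ can be cut into at most $f_r$ segments. We use downward induction on $r$.

If $I$ is a single node, the claim follows from (F3). This includes the case $r=W+1$.

Otherwise, let $\tau$ be the lowest node of $I$ and let $\alpha\ne\tau$ be the head of $\beta$. Then $\mathrm{rk}(\tau,\alpha)\ge r$. Choose $r$ vertex-disjoint members of $\mathcal P$, called *lanes*, each starting in $B_\tau$ and stopping at its first vertex in $B_\alpha$. Their edges lie in $E_\alpha$. The path $Q$ meets each lane in at most one subpath. The rest of $Q$ consists of at most $r+1$ *gaps*, whose interior vertices avoid all lanes.

*Parts on lanes.* Apply (F3) at $\alpha$ to the intersection of $Q$ with a lane that ends at $b\in B_\alpha$. Consider a resulting subpath with no edge in $H_\alpha$. By (F2), the interval $[\tau,\alpha]$ carries it. By (F1), none of its edges lies on a shortcut of an ancestor of $\alpha$. So all its edges have their top in $\beta$. It also lies in $T_b$, so it is a segment. The lanes thus account for at most $W^3$ segments.

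*Gaps.* Let $\alpha_1,\dots,\alpha_l$ be the heads of $(r+1)$-blocks that lie in $I$, listed from the bottom up. Suppose the interior of a gap met two of their bags. Then it would meet two consecutive ones, $B_{\alpha_i}$ and $B_{\alpha_{i+1}}$. Every lane meets both bags too, so $\mathrm{rk}(\alpha_i,\alpha_{i+1})\ge r+1$. But then $\alpha_i$ would have joined the block of $\alpha_{i+1}$, a contradiction.

So a gap has at most $W$ interior vertices in these bags. Cut it at these vertices into at most $W+1$ parts. For each $i$, a part lies entirely inside or entirely outside $E_{\alpha_i}$. Take the least $i$ for which it lies inside, or $i=l+1$ if there is none. The part has no edge in $H_\mu$ for $\mu$ at or below $\alpha_{i-1}$. By (F1), it is therefore carried by the nodes of $I$ that are above $\alpha_{i-1}$ and not above $\alpha_i$. (Conditions involving $\alpha_0$ or $\alpha_{l+1}$ are void.) These nodes lie in one $(r+1)$-block, so by induction the part needs at most $f_{r+1}$ segments. There are at most $(W+1)^2$ parts in all, which proves the claim.

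Finally, for a given route, let $\alpha$ be the highest node whose bag meets it. All edges of the route lie in $E_\alpha$. Cut it at a vertex of $B_\alpha$. By (F2), each half is carried by an interval, so $2f_0$ segments suffice. Since $f_r+W\le(W+1)^2(f_{r+1}+W)$, we have $f_0\le(W+1)^{2W+4}$. ∎

## Appendix D: Proof of Lemma 4

Fix a depth-first search forest of $G$, so that every edge joins a node to one of its ancestors. The cover consists of the trees of this forest, together with each non-tree edge on its own. It suffices to show that a simple path $P$ has at most $32k(k+1)^2$ non-tree edges. For $k=0$ the graph is a forest, so assume $k\ge1$.

**Few disjoint ears.** An *ear* is a path that has two distinct ends on $P$, no other node on $P$, and no edge of $P$. Suppose there are $m$ node-disjoint ears. Their ends delimit $m$ intervals of $P$ with distinct endpoints.

Any $k+1$ disjoint intervals, with their ears, give an $N_{k+1}$ minor. Hence $k$ points pierce all the intervals, and at least $m/k$ intervals share an edge of $P$.

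If $m/k>(2k+2)^2$, the Erdős–Szekeres theorem gives $2k+3$ of these whose right ends are monotone in their left ends. Their ears are the rungs of a ladder whose rails lie on the two sides of the shared edge. Contracting every odd rung yields a chain of $k+1$ cycles, and so again an $N_{k+1}$ minor. Thus $m\le4k(k+1)^2$.

Gallai's theorem [20] concerns paths that join two distinct nodes of a given set. It states that if at most $m$ such paths can be node-disjoint, then some set of at most $2m$ nodes meets all of them. Applying it in $G-E(P)$, we get a set $X$ with $|X|\le8k(k+1)^2$ that meets every ear.

**Few non-tree edges.** At most $2|X|$ edges of $P$ touch $X$. Let $F$ be the set of remaining non-tree edges of $P$, and call the components of $P-X-F$ *stretches*. Distinct stretches lie in distinct components of $G-X-F$, because a shortest path there between two stretches would be an ear avoiding $X$.

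Let $uv\in F$, with $u$ an ancestor of $v$. The nodes $u$ and $v$ lie in different stretches, so the tree path from $u$ down to $v$ meets $X$. Let $x$ be its first node in $X$. Then $u$ and the parent of $x$ lie in the same component of $G-X-F$, so $x$ determines the stretch of $u$. A stretch touches at most two edges of $F$. Hence $|F|\le2|X|$, and $P$ has at most $4|X|$ non-tree edges. ∎

## Appendix E: Proof of Theorem 3

A Label Cover instance is a simple bipartite graph on $L\cup R$ in which all vertices of $R$ have the same degree, with a map $\pi_{ur}:\Sigma\to\Sigma'$ on each edge $ur$. A labeling satisfies $ur$ if $\pi_{ur}$ maps the label of $u$ to the label of $r$. For every $\eta>0$ there are finite alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish the following two cases [17], [18]:

- YES: some labeling satisfies all edges.
- NO: no labeling satisfies more than an $\eta$ fraction of the edges.

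Fix an integer $q\ge3$ with $q^{1/3}>12\gamma$, and let $\eta=q^{-3}$. We may assume that the degree in $R$ is at least $q$, since otherwise more than an $\eta$ fraction is trivially satisfiable.

**Gadgets.** Create a gadget for each $r\in R$ and each ordered tuple $(u_1,\dots,u_q)$ of distinct neighbors of $r$. Let $\Omega$ be the set of bit strings indexed by pairs $(b,\{i,j\})$, where $b\in\Sigma'$ and $i,j\in[q]$ are distinct. The *points* of the gadget are the tuples $x=(x_1,\dots,x_q)\in\Omega^q$. A *$j$-line* is a set of points obtained by fixing all coordinates except $x_j$.

For $i<j$, say that $i$ *beats* $j$ under $b$ at $x$ if

$$\bigoplus_{l\ne i,j}x_l(b,\{i,j\})=0,$$

and that $j$ beats $i$ otherwise. Call $j$ the *$b$-champion* if it beats all the others under $b$. A point has at most one $b$-champion. Whether $j$ is the $b$-champion does not depend on $x_j$, and it is the $b$-champion on exactly $n_0=(|\Omega|/2)^{q-1}$ of the $j$-lines.

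**Requests.** The items are the pairs $(u,\ell)\in L\times\Sigma$. Each $u\in L$ has a cache of size 1, and there are no other caches. Each point has a link of capacity 1.

In each gadget, create a request for item $(u_j,\ell)$ on every $j$-line where $j$ is the $\pi_{u_jr}(\ell)$-champion. Its route traverses the links of the points of that line, then the cache of $u_j$, and then a *server link*. It meets no other point link and no other cache. The server links have total capacity $1/2$, and all remaining links have capacity $|\mathcal N|$. We construct networks with these properties at the end of the proof.

**YES case.** Let each cache store the item given by its label. In each gadget, the $qn_0$ requests for stored items correspond to $b$-champions for a single $b$. Their lines are disjoint, so all can run at rate 1. Thus OPT is at least $qn_0$ per gadget.

**NO case.** Take any feasible $(\boldsymbol\lambda,\boldsymbol Y)$. Label each $u$ by the $\ell$ for which its cache stores $(u,\ell)$ with the largest probability. Call the requests for these items, and their lines, *selected*. Every other request misses with probability at least $1/2$, so the unselected requests have total rate at most 1.

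In a gadget, let $b_j$ be the projection of the label of $u_j$. Two independent random neighbors of a random $r$ have equal projections with probability at most $\eta$. Otherwise, labeling each $r$ from a random neighbor would satisfy too many edges. Conditioning on the neighbors being distinct only lowers this probability. So $b_1,\dots,b_q$ are distinct in all but a $1/q$ fraction of the gadgets. Each exceptional gadget has selected rate at most $qn_0$.

Fix a gadget in which the $b_j$ are distinct. Let $\chi_j(x)$ indicate that $j$ is the $b_j$-champion at $x$. Put $\theta=q^{-2/3}$ and

$$\omega(x)=\prod_{j=1}^q\big(1-\theta+\theta\,2^{q-1}\chi_j(x)\big)\ \ge 0.$$

The $\chi_j$ depend on disjoint sets of bits, so $\omega$ has mean 1 over $\Omega^q$.

Now average over a selected $i$-line, on which $\chi_i=1$. For $j\ne i$, the match between $j$ and $i$ under $b_j$ is constant along the line. The other $q-2$ matches of $j$ are decided by separate uniform bits of $x_i$, which differ for different $j$. So the mean of $\omega$ on the line is at least $\theta2^{q-1}Z$, where

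$$Z=\prod_{j\ne i}(1\pm\theta)$$

and the sign for $j$ is $+$ exactly when $j$ beats $i$ under $b_j$.

On a uniformly random selected $i$-line these signs are independent and fair, since selection depends only on the bits indexed by $b_i$. Thus $\mathbb EZ=1$ and $\mathrm{Var}\,Z\le e^{\theta^2q}-1\le2q^{-1/3}$. By Chebyshev's inequality, at most $8q^{2/3}n_0$ of the $qn_0$ selected lines have $Z<1/2$. Each of them has rate at most 1.

For the other selected lines, multiply the capacity constraint of each point $x$ by $\omega(x)$ and sum. Their total rate $\Lambda$ satisfies

$$\Lambda\cdot|\Omega|\,\theta\,2^{q-2}\le|\Omega|^q,\qquad\text{that is,}\qquad\Lambda\le2q^{2/3}n_0.$$

Altogether, OPT is at most $(10q^{2/3}+2)n_0\le12q^{2/3}n_0$ per gadget. The two cases differ by a factor of at least $q^{1/3}/12>\gamma$.

**(a) Planar realization.** Identify $L$ with $\{1,\dots,|L|\}$. To each triple of a gadget $g$, an index $j$, and a string $x_j\in\Omega$, assign a distinct positive power $\kappa(g,j,x_j)$ of $|L|$. These numbers have polynomially many bits. For a point $x$ of gadget $g$, put

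$$\xi=\sum_j\kappa(g,j,x_j),\qquad \zeta=\sum_ju_j\,\kappa(g,j,x_j),$$

and draw the point in the plane at $(X,Y)=(1/\xi,\ \zeta/\xi)$. Distinct points get distinct positions, all with $0<X<1$.

Along a $j$-line, the quantity

$$c=\zeta-u_j\xi=\sum_{l\ne j}(u_l-u_j)\,\kappa(g,l,x_l)$$

is constant. So the points of the $j$-line lie on the straight line $Y=u_j+cX$. No other point of any gadget lies on this straight line. Indeed, the coefficients $u_l-u_j$ above are nonzero, and a nontrivial integer combination of distinct powers of $|L|$ cannot vanish if its coefficients are smaller than $|L|$ in absolute value.

Draw all these straight lines for $0\le X\le1$, and place nodes at their ends and crossings. Put the cache of $u$ at $(0,u)$. Attach to it a pendant server for the items $(u,\cdot)$, by a link of capacity $1/(2|L|)$. Each request follows its line from $X=1$ to $X=0$ and then the server link. The graph is planar, and the routes are unique shortest paths for Euclidean edge lengths.

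Finally, split the node of each point into two nodes, one taking the edges on its left and the other the edges on its right. Join the two by the unit-capacity link of that point. This preserves planarity. If the new edges are short enough, the routes remain unique shortest paths.

**(b) Necklace realization.** Use one bead for each point, with the link of the point as its direct edge. Follow these by one bead for each $u\in L$, with the cache of $u$ at its degree-two node. End with a bead whose direct edge is the single server link, of capacity $1/2$.

Every request starts at $s_0$. Among the beads of points, it takes the direct edge exactly at the points of its line. Among the beads of caches, it leaves the direct edge only at its own cache. It then takes the server link. ∎
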